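# Kullback-Leibler Divergence Estimation from the Gram Matrix of a Fixed Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that the KL divergence can be recovered from the Gram matrix of one fixed kernel, with no shrinking bandwidth, no regularization, and no knowledge of the dimension of the data or the smoothness of the kernel. For a class of kernels that includes the Laplace kernel and all Matérn kernels, our estimator converges almost surely to $D(P\|Q)$ whenever $P$ has a density on a manifold, with finite entropy and a finite logarithmic moment. The measure $Q$ is arbitrary, and the divergence may be infinite. The proof also gives a Szegő-type law: the second term in the expansion of a random Gram log-determinant is the differential entropy. Finally, for general strictly positive definite kernels and every sample size, a corrected form of the unnormalized statistic has a nonnegative mean that vanishes only when $P=Q$.**

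## I. Introduction

The Kullback-Leibler divergence between two probability measures is

$$D(P\|Q)=\int\log\frac{dP}{dQ}\,dP$$

when $P\ll Q$, and is infinite otherwise. It determines error exponents in testing and the cost of a wrong model in coding and prediction. We want to estimate it from independent i.i.d. samples $\mathcal X=(X_1,\dots,X_n)$ from $P$ and $\mathcal Y=(Y_1,\dots,Y_m)$ from $Q$.

Pérez-Cruz [15] argued that this does not require a consistent density estimate. He used sample spacings on the line. In $\mathbb R^d$ he used the statistic of [19],

$$\frac dn\sum_{i=1}^n\log\frac{s_k(X_i)}{r_k(X_i)}+\log\frac m{n-1},\tag{1}$$

where $r_k$ and $s_k$ are the distances to the $k$-th neighbour in $\mathcal X\setminus X_i$ and in $\mathcal Y$. He also proposed evaluating (1) in the feature space of a kernel, with $d=n+m-1$ when that space is infinite-dimensional. This proposal came without a convergence proof. It raises two questions: can a fixed kernel yield the KL divergence in this way, and what should replace $d$?

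We answer both. Let $K_{\mathcal X}$ be the Gram matrix of $\mathcal X$. Let $v(x|A)$ be the squared distance, in feature space, from $x$ to the *linear span* of $A$. Our estimator is

$$\widehat D=\frac1{n\,b(\mathcal X)}\sum_{i=1}^n\log\frac{v(X_i|\mathcal Y)}{v(X_i|\mathcal X\setminus X_i)}+\log\frac m{n-1},\tag{2}$$

$$b(\mathcal X)=\frac1n\Big[\log\det K_{\mathcal X}+\sum_{i=1}^n\log (K_{\mathcal X}^{-1})_{ii}\Big].\tag{3}$$

Thus $d$ is replaced by $2/b(\mathcal X)$, and only kernel values are used. Our main result, Theorem 2, is that $\widehat D\to D(P\|Q)$ almost surely for every $Q$, with no continuity or boundedness assumption on the density of $P$. The same theorem gives

$$\log\det K_{\mathcal X}=-\beta n\log n+n\big[\beta h(P)+\beta+c_K(P)\big]+o(n)\quad\text{a.s.}\tag{4}$$

Here $h$ is the differential entropy and $\beta$ is the order of the kernel divided by the intrinsic dimension. For isotropic kernels, $c_K(P)$ depends only on the kernel and that dimension.

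Earlier kernel estimators reach the KL divergence through a smoothing parameter. The bandwidth tends to zero in [1], and a penalty tends to zero in [11], [2]; their rates assume regular densities or density ratios. Partition estimators [18] and neighbour-count estimators [12] need a growing number of points per cell. The fixed-$k$ statistic (1) needs the dimension. It is mean-square consistent under integrability conditions on maximal functions of both densities [3], and its entropy counterpart converges almost surely for bounded supports [4]. Neighbour statistics on manifolds are treated in [14].

For equally spaced points, expansions like (4) go back to Szegő [6]. For Matérn kernels at quasi-uniform points, the leading term follows from bounds such as those in [8]. Regularized leverage scores are related to powers of the density in [13]. We know of no earlier identification of the linear term at random points, or of a consistent KL estimator built on it.

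We borrow local Poisson approximation from [14], [15], the use of a maximal function from [3], [4], and polynomial-annihilating weights from [9]. The new difficulty is that $v(x|A)$ depends on all of $A$. We must prove that distant points become irrelevant, a property known as screening and established for lattices in [17].

Section II studies the statistic at a fixed sample size for a general kernel. Section III proves convergence for vectorial data. Section IV gives examples and a two-sample test, and Section V concludes.

## II. Divergence estimation with a general kernel

Let $K$ be a real, continuous, strictly positive definite kernel on a Polish space, with feature map $\phi$. Write $L(A)=\log\det K_A$ and $\ell(x|A)=\log v(x|A)$. For a finite set $A$, the Schur complement formula gives

$$\ell(x|A)=L(A,x)-L(A).$$

Enlarging $A$ can only decrease $\ell(x|A)$. For $K(x,y)=e^{-|x-y|}$ and ordered points on the line,

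$$\det K_A=\prod_i\big(1-e^{-2(x_{i+1}-x_i)}\big).$$

So $L$ extends the sums of log-spacings in [15] to any space with a kernel.

We can rewrite (3) as

$$b(\mathcal X)=\frac1nL(\mathcal X)-\frac1n\sum_i\ell(X_i|\mathcal X\setminus X_i).\tag{5}$$

This is nonnegative by Hadamard's inequality. If it vanishes we set $\widehat D=0$.

For $m=n$, consider the following corrected form of the sum in (2):

$$G_n=\frac1n\sum_i\big[\ell(X_i|\mathcal Y\setminus Y_i)-\ell(X_i|\mathcal X\setminus X_i)\big]+b(\mathcal Y)-b(\mathcal X).\tag{6}$$

If $\mathcal Y^i$ denotes $\mathcal Y$ with $Y_i$ replaced by $X_i$, then

$$nG_n=\sum_i\big[L(\mathcal Y^i)-L(\mathcal Y)\big]-\big[L(\mathcal X)-L(\mathcal Y)\big].\tag{7}$$

It compares replacing the points one at a time with replacing them all at once.

Let $\psi_A(x)$ be the component of $\phi(x)$ orthogonal to $\phi(A)$, normalized to unit length, and put

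$$\kappa_A(x,y)=-\log\big(1-\langle\psi_A(x),\psi_A(y)\rangle^2\big).$$

**Theorem 1.** *Let $n\ge2$. Suppose that $L(Z_1,\dots,Z_j)$ is integrable for $j\le n$ when the $Z_i$ are i.i.d. from $(P+Q)/2$. Put $\Delta=P-Q$, and let $A_t$ be an i.i.d. sample of size $n-2$ from $Q+t\Delta$. Then*

$$\mathbb EG_n=(n-1)\int_0^1(1-t)\,\mathbb E\iint\kappa_{A_t}\,d\Delta\,d\Delta\;dt\ \ge0,\tag{8}$$

*and $\mathbb EG_n=0$ if and only if $P=Q$.*

*Proof:* The function $F(t)=\int L\,d(Q+t\Delta)^{\otimes n}$ is a polynomial. By (7) and Taylor's formula,

$$n\,\mathbb EG_n=F(0)+F'(0)-F(1)=-\int_0^1(1-t)F''(t)\,dt.$$

By symmetry of $L$, we have $F''(t)=n(n-1)\,\mathbb E\iint L(A_t,x,y)\,d\Delta\,d\Delta$. A two-by-two Schur complement gives

$$L(A,x,y)=L(A,x)+L(A,y)-L(A)-\kappa_A(x,y).\tag{9}$$

The first three terms integrate to zero because $\Delta$ has total mass zero. This proves the identity in (8). Expanding the logarithm gives, for almost every $A$,

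$$\iint\kappa_A\,d\Delta\,d\Delta=\sum_{j\ge1}\frac1j\Big\|\int\psi_A^{\otimes2j}\,d\Delta\Big\|^2\ge0 .$$

Suppose this sum vanishes. Then $\psi_A\otimes\psi_A$, a bounded map into a separable Hilbert space, has the same moments under $P$ and $Q$, and hence the same law. Off $A$ this map is injective, since feature vectors of distinct points are linearly independent. The integrability assumption excludes atoms, so $A$ is a null set. An injective Borel map between Polish spaces takes Borel sets to Borel sets, and therefore $P=Q$. The converse is immediate. ∎

Atoms, as with graphs or strings, can be allowed by taking $L(A)=\log\det(\lambda I+K_A)$ in (7), with any fixed $\lambda>0$. Identity (9) then holds with

$$\psi_A(x)=\frac{S\phi(x)}{(\lambda+\|S\phi(x)\|^2)^{1/2}},\qquad S=\Big(I+\lambda^{-1}\sum_{a\in A}\phi(a)\otimes\phi(a)\Big)^{-1/2}.$$

Now $\psi_A\otimes\psi_A$ is injective everywhere. For bounded $K$, the theorem therefore holds for all $P$ and $Q$.

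At $n=2$, $2G_2$ is the unbiased maximum mean discrepancy (MMD) statistic [7] for the kernel $\kappa_\emptyset$. Sample-based losses whose means are polynomial divergences are studied for discrete spaces in [5]. We next identify the limit as $n$ grows.

## III. Convergence for vectorial data

Below, $B(x,r)$ is a closed ball in $\mathbb R^N$ and $B_R=B(0,R)$. The letter $C$ denotes constants that do not depend on sample sizes or scales.

**Assumption K.** $K(x,y)=\int_{\mathbb R^N}e^{i\omega\cdot(x-y)}f(\omega)\,d\omega$ with $f$ even. For some $\alpha>0$, the functions $f_\delta(\omega)=\delta^{-N-\alpha}f(\omega/\delta)$ satisfy

$$C^{-1}\le(\delta+|\omega|)^{N+\alpha}f_\delta(\omega)\le C,$$

and $f_\delta(\omega)$ has a limit $f_0(\omega)$ as $\delta\downarrow0$ for each $\omega\ne0$.

The limit $f_0$ is homogeneous of degree $-N-\alpha$. Every Matérn kernel satisfies the assumption, with $\alpha$ equal to twice its smoothness parameter. The Laplace kernel $e^{-|x-y|}$ has $\alpha=1$. Put $\tau=\lfloor\alpha/2\rfloor$.

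**Assumption M.** $M\subset\mathbb R^N$ is closed. For an integer $d\ge1$, the $d$-dimensional Hausdorff measure $\sigma$ on $M$ satisfies $C^{-1}r^d\le\sigma(B(x,r))\le Cr^d$ for $x\in M$ and $r\le1$. Near $\sigma$-almost every point, $M$ is a $d$-dimensional $C^{\tau+1}$ submanifold.

Examples are $\mathbb R^N$ itself and compact smooth submanifolds, with or without boundary. Put $\beta=\alpha/d$. Let $\mathcal C$ be the convex class of probability measures $p\,d\sigma$ with

$$\int p\,\big[\log^+p+\log(1+|x|)\big]\,d\sigma<\infty .$$

Their entropy $h=-\int p\log p\,d\sigma$ is finite. Indeed, $g=(1+|x|)^{-N-1}$ is $\sigma$-integrable and $p\log^+(g/p)\le g$.

### A. Distance to a span

For a finitely supported measure $\Lambda$ with complex weights, put $\widehat\Lambda(\omega)=\sum_a\Lambda(\{a\})e^{i\omega\cdot a}$. For $0\le\delta\le1$ and $0\notin A$, define

$$E_\delta(\Lambda)=\int|\widehat\Lambda|^2f_\delta,\qquad v_\delta(A)=\inf\big\{E_\delta(\Lambda):\Lambda(\{0\})=1,\ \operatorname{supp}\Lambda\subset A\cup\{0\}\big\}.$$

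A change of variables gives, for $\delta,t>0$,

$$v(x|A)=\delta^\alpha v_\delta\big((A-x)/\delta\big),\qquad v_0(tA)=t^\alpha v_0(A).\tag{10}$$

In this section, "polynomial" means a polynomial of degree at most $\tau$. Call $\Lambda$ *balanced* if it annihilates all polynomials. Expanding $\widehat\Lambda$ at the origin and using $2\tau\le\alpha<2\tau+2$ shows that $E_0(\Lambda)<\infty$ exactly when $\Lambda$ is balanced. The same expansion gives

$$E_\delta(\Lambda)\le C\|\Lambda\|_1^2\quad\text{for balanced $\Lambda$ supported in }B_1.\tag{11}$$

Lower bounds come from test functions. Let $s=(N+\alpha)/2$. For $w=\int e^{i\omega\cdot x}\tilde w(\omega)\,d\omega$ in the Sobolev space $H^s$, put

$$\|w\|_\delta^2=\int|\tilde w|^2/f_\delta\le C\|w\|_{H^s}^2 .$$

Such functions are continuous because $s>N/2$. By Cauchy-Schwarz,

$$v_\delta(A)\ge\|w\|_\delta^{-2}\quad\text{if }w(0)=1\text{ and }w|_A=0.\tag{12}$$

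Applying (10) and (12) to a fixed bump function gives

$$C^{-1}\min\{1,\operatorname{dist}(x,A)\}^\alpha\le v(x|A)\le C.\tag{13}$$

Our first lemma says that compactly supported test functions suffice in the limit. This is the source of screening.

**Lemma 1.** *Let $T$ be a linear subspace and $\Pi\subset T\setminus\{0\}$ a locally finite set such that $\sup_{z\in T\cap B_1}\operatorname{dist}(z,\Pi/R)\to0$ as $R\to\infty$. Then $0<v_0(\Pi)<\infty$, and*

$$1/v_0(\Pi)=\inf\big\{\|w\|_0^2:\ w\in H^s\text{ compactly supported},\ w(0)=1,\ w|_\Pi=0\big\}.$$

*Proof:* Polynomials form a finite-dimensional space, so for all large $R$ every polynomial $\pi$ satisfies

$$\sup_{T\cap B_1}|\pi|\le2\max_{(\Pi/R)\cap B_1}|\pi|.\tag{14}$$

Hence evaluation of polynomials at $0$ is a finite combination of evaluations on $\Pi$, and $v_0(\Pi)<\infty$. A small bump in (12) shows $v_0(\Pi)>0$. Also by (12), the infimum is at least $1/v_0(\Pi)$.

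For the reverse inequality, consider the functional $\widehat\Lambda\mapsto\Lambda(\{0\})$ on balanced measures carried by $\Pi\cup\{0\}$. Its norm in $L^2(f_0)$ is $v_0(\Pi)^{-1/2}$. So there is $g\in L^2(f_0)$ with $\|g\|^2=1/v_0(\Pi)$ and $\int\widehat\Lambda gf_0=\Lambda(\{0\})$ for all these measures. Define

$$u_R(x)=\int\Big[e^{i\omega\cdot x}-\mathbf 1_{\{|\omega|\le1/R\}}\sum_{j\le\tau}\frac{(i\omega\cdot x)^j}{j!}\Big]g(\omega)f_0(\omega)\,d\omega .$$

Then $\int u_R\,d\Lambda=\int\widehat\Lambda gf_0$ for every balanced $\Lambda$ on $\mathbb R^N$.

Fix a smooth $\chi$ supported in $B_2$ and equal to one on $B_1$. We claim that

$$\|\chi\,u_R(R\,\cdot)\|_{H^s}\le CR^{\alpha/2}\|g\|.\tag{15}$$

For $R=1$, the part of the integral over $|\omega|>1$ has $H^s$ norm at most $C\|g\|$. On $|\omega|\le1$, each $x$-derivative of the bracket is $O(|\omega|^{\tau+1})$ for $x\in B_2$. By Cauchy-Schwarz, each derivative of that part is bounded on $B_2$ by $C\|g\|$. For general $R$, the function $u_R(R\,\cdot)$ is $u_1$ with $g$ replaced by $R^\alpha g(\cdot/R)$, whose norm is $R^{\alpha/2}\|g\|$. This proves (15).

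Every balanced measure on $\Pi\cup\{0\}$ annihilates $u_R-\mathbf 1_{\{0\}}$. On that set, this function therefore agrees with a polynomial $\pi_R$, which we choose constant in the directions orthogonal to $T$. By (15) and Sobolev embedding, $|\pi_R|\le CR^{\alpha/2}\|g\|$ on $\Pi\cap B_R$. By (14), the coefficients of $\pi_R(R\,\cdot)$ obey a bound of the same form. Consequently

$$w_R=\chi(\cdot/R)\,(u_R-\pi_R)$$

is an admissible test function, and $\|w_R\|_0=R^{-\alpha/2}\|w_R(R\,\cdot)\|_0\le C\|g\|$.

Put $g_R=\tilde w_R/f_0$, so that $\|g_R\|=\|w_R\|_0$. For any balanced $\Lambda$ on $\mathbb R^N$ and all large $R$,

$$\int\widehat\Lambda g_Rf_0=\int w_R\,d\Lambda=\int u_R\,d\Lambda=\int\widehat\Lambda gf_0 .$$

These functions $\widehat\Lambda$ are dense in $L^2(f_0)$. To see this, suppose $g'$ annihilates all translates of one nonzero balanced $\Lambda$. Then the integrable function $\widehat\Lambda g'f_0$ has zero Fourier transform, so $g'=0$.

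It follows that $g_R\to g$ weakly. By Mazur's lemma, finite convex combinations converge in norm. The corresponding combinations of the $w_R$ are admissible, and their squared norms tend to $1/v_0(\Pi)$. ∎

### B. The local limit

Fix $\mu=p\,d\sigma\in\mathcal C$ and any probability measure $\nu$ on $\mathbb R^N$ with $D(\mu\|\nu)<\infty$. Write $\nu=q\,d\sigma+\nu_s$, with $\nu_s$ singular with respect to $\sigma$. Then $0<q<\infty$ and $d\mu/d\nu=p/q$, both $\mu$-almost everywhere.

For an i.i.d. sample $A$ of size $m$ from $\nu$, put

$$\xi^+(x)=\ell\big(x\,|\,A\cap B(x,r)\big)+\beta\log m,\qquad \xi^-(x)=\ell\big(x\,|\,A\cup B(x,r)^c\big)+\beta\log m .$$

The radius is any number with

$$r\le1,\qquad mr^d\ge m^{1/20}.\tag{16}$$

Both variables depend only on the points in $B(x,r)$, and

$$\xi^-(x)\le\ell(x|A)+\beta\log m\le\xi^+(x).$$

Let $\Pi_x$ be a unit-rate Poisson process on the tangent space of $M$ at $x$. The next lemma takes the place of the exponential waiting-time law in [15].

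**Lemma 2.** *For $\mu$-almost every $x$, as $m\to\infty$ subject to (16), both $\xi^+(x)$ and $\xi^-(x)$ converge in distribution to $\log v_0(\Pi_x)-\beta\log q(x)$.*

*Proof:* By the differentiation theorem for Radon measures, we may assume that $x$ is a Lebesgue point of $q$, that $q(x)>0$, and that $\nu_s(B(x,\rho))=o(\rho^d)$. We may also assume that $M$ is locally a $C^{\tau+1}$ graph $\{x+t+\zeta(t)\}$ over its tangent space $T$, with $\zeta(0)=0$ and $\nabla\zeta(0)=0$.

Put $\delta=m^{-1/d}$ and $A'=(A-x)/\delta$. The mean measure of $A'$ converges vaguely to $q(x)$ times Lebesgue measure on $T$. Hence $A'$ converges in law to a Poisson process $\Pi$ with that intensity [16, Ch. 3]. Moreover, for some $R_m\to\infty$, all points of $A\cap B(x,R_m\delta)$ lie on $M$ with probability tending to one.

By Skorokhod's representation, we may assume that almost surely $A'\to\Pi$ and that the last event holds eventually. In each ball whose boundary avoids $\Pi$, the points $a$ of $\Pi$ are then eventually matched one-to-one with points $a_m\to a$ of $A'$. By Borel-Cantelli, $\Pi$ satisfies the hypothesis of Lemma 1 almost surely. Note also that $r/\delta\to\infty$.

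*Lower bound.* Take $w$ as in Lemma 1, supported inside such a ball $B_R$. Let $\eta$ be a smooth bump with $\eta(0)=1$ and sufficiently small support, and set

$$w_m=w-\sum_{a\in\Pi\cap B_R}w(a_m)\,\eta(\cdot-a_m).$$

For large $m$, this function equals one at $0$ and vanishes on $A'\cup B_R^c$. Since $w(a_m)\to0$, we have $w_m\to w$ in $H^s$. Dominated convergence then gives $\|w_m\|_\delta\to\|w\|_0$. By (10), (12) and Lemma 1, $\liminf\xi^-\ge\log v_0(\Pi)$.

*Upper bound.* Take a balanced $\Lambda$ on $F\cup\{0\}$, with $F\subset\Pi$ finite and $\Lambda(\{0\})=1$. Enlarge $F$ until no nonzero polynomial on $T$ vanishes on it. Move each $a\in F$ to $a_m$. After changing the weights at these points by $o(1)$, we obtain a measure $\Lambda_m$ that annihilates all polynomials in the tangential coordinate $t$.

Its support points have the form $t+\zeta(\delta t)/\delta$ with $t$ bounded. For $1\le j\le\tau+1$, the $j$-th derivatives of this map are $O(\delta^{j-1})$. So the derivatives of order $\tau+1$ of $t\mapsto\exp\{i\omega\cdot(t+\zeta(\delta t)/\delta)\}$ are $O((\delta+|\omega|)^{\tau+1})$. Taylor's formula gives

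$$|\widehat\Lambda_m(\omega)|\le C\min\{1,(\delta+|\omega|)^{\tau+1}\}.$$

Thus $|\widehat\Lambda_m|^2f_\delta$ is at most $C(1+|\omega|^{2\tau+2-N-\alpha})$ on $B_1$ and at most $C|\omega|^{-N-\alpha}$ elsewhere. Dominated convergence yields $E_\delta(\Lambda_m)\to E_0(\Lambda)$. Minimizing over $\Lambda$ gives $\limsup\xi^+\le\log v_0(\Pi)$.

Finally, $\Pi$ has the law of $q(x)^{-1/d}\Pi_x$, and (10) completes the proof. ∎

Passing to expectations requires tail bounds. Define

$$W(x)=\log^+\sup_{0<\rho\le1}\frac{(\mu+\nu)(B(x,\rho))}{\rho^d}.$$

**Lemma 3.** *Let $U\sim\mu$ be independent of $A$. Then $\mathbb EW(U)<\infty$. The variables $\xi^\pm(U)$, over all $m\ge1$ and all $r$ satisfying (16), are uniformly integrable.*

*Proof:* Vitali's covering lemma gives $\sigma\{W>t\}\le Ce^{-t}$ for $t>0$. Therefore $\mu\{W>t\}\le\mu\{p>e^{t/2}\}+Ce^{-t/2}$, which is integrable in $t$.

*Lower tail.* By (13) and (16),

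$$\xi^-(U)\ge\beta\min\{0,\log(m\operatorname{dist}(U,A)^d)\}-C.$$

A union bound gives $\mathbb P\{m\operatorname{dist}(U,A)^d<e^{-W(U)-t}\}\le e^{-t}$. So the negative parts are uniformly integrable.

*Upper tail.* Fix $t\ge1$ and put $\delta^d=e^t/m$. If $\delta>r$, then $\log m\le20t$ by (16), and (13) gives $\xi^+\le Ct$. Otherwise, partition $\mathbb R^N$ into cubes of diameter $\delta$ and put $j=\lceil e^{t/2}\rceil$.

Suppose first that $U$ has law $\nu$, so that $U$ and the points of $A$ are exchangeable. The probability that $U$ falls in a given cube, and that this cube holds fewer than $j$ points of $A$, is at most $j/(m+1)$. For $R\ge1$, at most $CR^N\delta^{-d}$ cubes meet $M\cap B_R$. Summing over them gives at most $CR^Ne^{-t/2}$.

Given that the cube of $U$ holds at least $j$ points of $A$, the first $j$ of them and $U$ are exchangeable. Let $H$ be the orthogonal projection of $\mathbb R^{j+1}$ onto the vectors of values of real polynomials at these points, with index $0$ for $U$. Its trace is at most $C$, so $H_{00}>1/2$ with probability at most $C/j$.

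When $H_{00}\le1/2$, the weights $\Lambda=(I-H)e_0/(1-H_{00})$ are balanced and put mass one at $U$. They satisfy $\|\Lambda\|_2^2\le2$, and hence $\|\Lambda\|_1^2\le2(j+1)$. By (10) and (11), $\xi^+(U)\le\log(Cj)+\beta t$.

So, for a suitable constant $C_1$ and $U\sim\nu$,

$$\mathbb P\{\xi^+(U)>C_1t,\ U\in M\cap B_R\}\le CR^Ne^{-t/2}.$$

Take $R=e^{t/(8N)}$ and change measure. For $U\sim\mu$ we get

$$\mathbb P\{\xi^+(U)>C_1t\}\le\mu\{|x|>e^{t/(8N)}\}+\mu\{d\mu/d\nu>e^{t/8}\}+Ce^{-t/4}.$$

The right side does not depend on $m$ or $r$. It is integrable in $t$ because $\mu\in\mathcal C$ and $D(\mu\|\nu)<\infty$. ∎

**Corollary 1.** *The number $c_K(\mu)=\int\mathbb E\log v_0(\Pi_x)\,\mu(dx)$ is finite. As $m\to\infty$, uniformly in $r$ satisfying (16),*

$$\mathbb E\,\xi^\pm(U)\to\Psi(\mu,\nu):=c_K(\mu)+\beta h(\mu)+\beta D(\mu\|\nu).$$

*Proof:* Combine Lemmas 2 and 3. The variable $-\log q(U)$ is integrable, with mean $h(\mu)+D(\mu\|\nu)$. ∎

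If $f_0$ is isotropic, the law of $v_0(\Pi_x)$ does not depend on $x$, so $c_K$ is constant.

### C. Almost sure convergence

**Lemma 4.** *Let $(U_i,Z_i)$ be i.i.d. pairs with marginals $\mu$ and $\nu$ as above, and arbitrary dependence within a pair. For each $n$ fix $I_n\subset\{1,\dots,n\}$. For $i\in I_n$ fix $J_{n,i}\subset\{1,\dots,n\}\setminus\{i\}$ of size $m_{n,i}\ge n^{0.95}$, and let $A_{n,i}=\{Z_j:j\in J_{n,i}\}$. Then*

$$\frac1n\sum_{i\in I_n}\big[\ell(U_i|A_{n,i})+\beta\log m_{n,i}-\Psi(\mu,\nu)\big]\xrightarrow{a.s.}0.\tag{17}$$

*Proof:* Take $r^d=n^{-0.9}$, which satisfies (16) for every $m_{n,i}$. Call $i$ *good* if:

- (a) $W(U_i)\le0.1\log n$;
- (b) $|U_i-Z_j|^d\ge n^{-5}$ for all $j\le n$ with $j\ne i$;
- (c) $B(U_i,r)$ holds at most $n^{0.3}$ of the points $U_j,Z_j$, $j\le n$.

For $j\ne i$, we have $\mathbb P\{|U_i-Z_j|^d<n^{-4}e^{-W(U_i)}\}\le n^{-4}$. By Borel-Cantelli, almost surely none of these events occurs for large $n$. Then (a) implies (b), and (13) gives

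$$|\ell(U_i|A)|\le C\big(\log n+W(U_i)\big)\quad\text{for all }i\le n\text{ and }A\subset\{Z_j:j\le n,\ j\ne i\}.\tag{18}$$

Given $U_i$ satisfying (a), the number of other pairs meeting $B(U_i,r)$ is binomial with mean at most $n^{0.2}$. By Chernoff's bound and Borel-Cantelli, eventually (a) also implies (c) for every $i$. The indices that are not good therefore contribute to (17), in absolute value, at most

$$\frac Cn\sum_{i\le n}W(U_i)\,\mathbf 1\{W(U_i)>0.1\log n\}.$$

This tends to zero almost surely by the strong law, since $\mathbb EW(U)<\infty$.

The contribution of the good indices lies between $S_n^-$ and $S_n^+$, where

$$S_n^\pm=\frac1n\sum_{i\in I_n}\mathbf 1\{i\text{ good}\}\big(\xi_{n,i}^\pm(U_i)-\Psi(\mu,\nu)\big)$$

and $\xi^\pm_{n,i}$ is computed from $A_{n,i}$. An index is good with probability tending to one. So Lemma 3 and Corollary 1 give $\mathbb ES_n^\pm\to0$.

By (13) and (b), each summand is $O(\log n)$. It is determined by $U_i$ and the sample points in $B(U_i,r)$. Changing one pair affects its own summand, and otherwise only indices $i$ that are good before or after the change and have $U_i$ within $r$ of one of the four old or new points. A ball of radius $r$ is covered by $C$ sets of diameter $r$, and by (c) each such set holds at most $n^{0.3}$ good points. Hence $S_n^\pm$ changes by at most $\varepsilon_n=Cn^{-0.7}\log n$.

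McDiarmid's inequality [10] now gives

$$\mathbb P\{|S_n^\pm-\mathbb ES_n^\pm|>t\}\le2\exp\{-2t^2/(n\varepsilon_n^2)\},$$

which is summable in $n$. Thus $S_n^\pm\to0$ almost surely. ∎

**Theorem 2.** *Suppose Assumptions K and M hold. Let $P\in\mathcal C$, and let $Q$ be any Borel probability measure on $\mathbb R^N$. Let $\mathcal X$ and $\mathcal Y$ be initial segments of independent i.i.d. sequences, with $m=m(n)$ and $m/n$ bounded away from zero and infinity. Then, almost surely,*

$$\frac1n\log\det K_{\mathcal X}+\beta\log n\to\beta h(P)+\beta+c_K(P),\tag{19}$$

$$b(\mathcal X)\to\beta,\qquad \widehat D\to D(P\|Q)\in[0,\infty].\tag{20}$$

*If also $Q\in\mathcal C$ and $m=n$, then Theorem 1 applies for every $n\ge2$, and $G_n\to\beta D(P\|Q)$ almost surely. This last convergence also holds in $L^1$ when the divergence is finite.*

*Proof:* Write $L(\mathcal X)=\sum_i\ell(X_i|X_1,\dots,X_{i-1})$. Apply Lemma 4, with $U_i=Z_i=X_i$, to the terms with $i-1\ge n^{0.95}$. By (18) and the strong law, the remaining terms sum to $o(n)$. Since $\sum_{i=2}^n\log(i-1)=n\log n-n+o(n)$, we obtain (19).

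Lemma 4 with $J_{n,i}=\{1,\dots,n\}\setminus\{i\}$ gives

$$\frac1n\sum_i\ell(X_i|\mathcal X\setminus X_i)+\beta\log(n-1)\to\Psi(P,P).\tag{21}$$

Together with (5) and (19), this proves $b(\mathcal X)\to\beta$.

Next we show that

$$\frac1n\sum_i\ell(X_i|\mathcal Y)+\beta\log m\to\Psi(P,P)+\beta D(P\|Q).\tag{22}$$

Suppose the divergence is finite. Let the $X$'s be the $U$'s of odd index and the $Y$'s be the $Z$'s of even index, and fill the other positions independently. Then (22) is Lemma 4 with a fixed multiple of $n$ in place of $n$.

Suppose the divergence is infinite. For $0<\epsilon<1/2$ put $\nu=(1-\epsilon)Q+\epsilon P$, so that $D(P\|\nu)\le\log(1/\epsilon)$. By inserting fresh draws from $P$ at random positions, embed the $Y$'s in an i.i.d. sequence from $\nu$ that is independent of the $X$'s. Eventually its first $2m$ terms contain $\mathcal Y$. By monotonicity of $\ell$ and the finite case, the lower limit of the left side of (22) is at least

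$$\Psi(P,P)+\beta D(P\|\nu)-\beta\log2 .$$

Lower semicontinuity of the divergence makes this tend to infinity as $\epsilon\downarrow0$. This proves (22).

Let $R_n$ be the left side of (22) minus the left side of (21), so that $R_n\to\beta D(P\|Q)$. Then

$$\widehat D=\frac{R_n}{b(\mathcal X)}+\Big(1-\frac\beta{b(\mathcal X)}\Big)\log\frac m{n-1}\to D(P\|Q).$$

Finally, let $Q\in\mathcal C$. Lemma 3 with $\mu=\nu=(P+Q)/2$ supplies the integrability required in Theorem 1. We also have $b(\mathcal Y)\to\beta$. Relation (22) remains true with $\mathcal Y\setminus Y_i$ in place of $\mathcal Y$. In the finite case this follows from Lemma 4 applied to the pairs $(X_i,Y_i)$, and in the infinite case from monotonicity. So (6) gives $G_n\to\beta D(P\|Q)$.

In the finite case the deterministic centring terms cancel in $G_n$. What remains is a fixed linear combination of averages of variables that are uniformly integrable by Lemma 3. Convergence in $L^1$ follows. ∎

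## IV. Examples and the two-sample problem

*The line.* For $K(x,y)=e^{-|x-y|}$ on $\mathbb R$ we have $\beta=1$. The Markov property gives $v_0(\Pi_x)=2E_1E_2/(E_1+E_2)$, where $E_1,E_2$ are the independent unit exponential gaps around the origin. Hence $c_K=\log2-\gamma-1$, with $\gamma$ Euler's constant. The limit in (19) is then $h(P)+\log2-\gamma$, in agreement with the classical law for log-spacings.

*Analytic kernels can fail.* For $K(x,y)=1/\cosh(x-y)$, Cauchy's determinant formula gives $\det K_A=\prod_{i<j}\tanh^2(x_i-x_j)$. Put $\kappa(x,y)=-\log\tanh^2(x-y)$. For bounded densities and $m=n$, the strong law for U-statistics gives

$$\widehat D\to\frac{2\iint\kappa\,dP\,d(P-Q)}{\iint\kappa\,dP\,dP}.$$

This limit is finite even for disjoint supports. So Theorem 2 cannot extend to all the kernels allowed in Theorem 1.

*The neighbour statistic can have negative mean.* Let $P$ be standard Gaussian and $m=n-1>k$. At $Q=P$ the mean of (1) is zero. Let $\Gamma(y)$ be the expected decrease of $\log s_k(X)$ when $y$ is added to $m-1$ points drawn from $P$. Then

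$$0<\Gamma(y)\le\mathbb E\log^+\big(s_k(X)/|X-y|\big)\to0\quad\text{as }|y|\to\infty,$$

so $\Gamma$ is not $P$-almost surely constant. Let $P'$ be $P$ conditioned on $\{\Gamma>\int\Gamma\,dP\}$. Along $Q=(1-t)P+tP'$, the mean of (1) has derivative $md\,(\int\Gamma\,dP-\int\Gamma\,dP')<0$ at $t=0$. Some alternatives therefore move (1) in the wrong direction. By Theorem 1, this never happens to $G_n$.

*A two-sample test.* Swap $X_i$ and $Y_i$ independently with probability $1/2$ for each $i$, and recompute $G_n$. Repeat this $B$ times independently, and reject $P=Q$ if the original value exceeds all $B$ new values.

**Corollary 2.** *For every $n\ge2$, this test has level at most $1/(B+1)$. Under Assumptions K and M, its power tends to one for all $P\ne Q$ in $\mathcal C$.*

*Proof:* If $P=Q$, the $B+1$ values are exchangeable. In general, the swapped pairs are i.i.d. with both marginals equal to $(P+Q)/2\in\mathcal C$. The finite case of the proof for $G_n$ allows dependence within pairs, so each recomputed value tends to zero. The original value tends to $\beta D(P\|Q)>0$. ∎

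## V. Conclusions and Further Work

A fixed kernel of finite smoothness is enough to estimate the KL divergence. Distances to spans replace distances to neighbours, and the Gram matrix supplies the factor that plays the role of the dimension. The estimator converges almost surely under an entropy condition and a logarithmic moment on $P$, with no condition on $Q$. For $P,Q\in\mathcal C$ with finite divergence, the means $\mathbb EG_n$ form a sequence of divergences that starts at a squared MMD and tends to $\beta D(P\|Q)$.

We have not proved rates of convergence or studied the estimator numerically, and its direct evaluation costs $O(n^3)$ operations. Rates, a limit law for $G_n$ under $P=Q$, and convergence for data of infinite intrinsic dimension remain open.
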